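\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\Ri{\mathbb{R}\cup\{+\infty\}}
\def\N{\mathbb{N}}
\def\Nb{\overline{\mathbb{N}}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}

\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Simultaneous perturbed minimization through optimal values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Topalova and Zlateva on simultaneous
perturbed minimization. One inequality for the optimal values yields both the
existence of the strong minima and their convergence.
\end{abstract}

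\section{Introduction}\label{sec:intro}

Optimal values are much easier to control than the points at which they are
attained. Yet once the optimal value is known for sufficiently many
perturbations of a problem, it also tells where the approximate solutions lie.
We use this to simplify the proof of a variational principle for sequences of
functions.

R.~Deville, G.~Godefroy and V.~Zizler~\cite{DGZ} showed that a generic
perturbation of a proper, lower semicontinuous and bounded below function has a
strong minimum. H.~Topalova and N.~Zlateva~\cite{TZ1} perturbed a whole
convergent sequence of such functions so that the strong minima converge, with
no convexity involved. Later they derived this again from a more general
parametric theorem~\cite{TZ2}.

To state their result, let $(X,d)$ be a metric space and let
$\Nb:=\N\cup\{\infty\}$ be the one point compactification of $\N$. Suppose that
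$f:X\to\Ri$ is bounded below and \emph{proper}, that is, finite somewhere. It
has a \emph{strong minimum} at $\bar x$ if $f(\bar x)=\inf f$ and
$z_j\to\bar x$ whenever $f(z_j)\to\inf f$. For $\eps>0$ we write
$$
  f_\eps(x):=\inf_{d(y,x)\le\eps}f(y),\qquad
  \Omega_f(\eps):=\{x\in X:\ f(x)\le\inf f+\eps\}.
$$
The notion of a perturbation space is recalled in Definition~\ref{def:pert}.

\begin{thm}[{\cite[Theorem 1.1]{TZ1}}]\label{thm:main}
Let $\cP$ be a perturbation space on a complete metric space $(X,d)$. Suppose
that $f_n:X\to\Ri$, $n\in\Nb$, are proper, lower semicontinuous and bounded
below, and that
\begin{equation}\label{eq:cond-1}
  f_n(x)\to f_\infty(x),\quad\forall x\in X,
\end{equation}
\begin{equation}\label{eq:cond-2}
  \forall\eps>0\ \exists N\in\N\ \forall n\ge N:\quad
  f_n\ge(f_\infty)_\eps-\eps .
\end{equation}
Then for all $g$ in a dense $G_\delta$ set $U\subset\cP$, every $f_n+g$,
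$n\in\Nb$, has a strong minimum at some $x_n\in X$, and
\begin{equation}\label{eq:concl}
  x_n\to x_\infty,\qquad f_n(x_n)\to f_\infty(x_\infty).
\end{equation}
\end{thm}

The two proofs known to us, in \cite{TZ1} and \cite{TZ2}, have the same plan.
First a variational principle gives a strong minimum for each $n$ separately.
Then the hypotheses are transferred from $f_n$ to $f_n+g$, the infima are shown
to converge, and a stability argument places the sets $\Omega_{f_n+g}(\delta)$
near the minimum of $f_\infty+g$. In \cite{TZ1} these steps are Theorem~3.2 and
Lemmas~2.1--2.5, together with a quoted rule for the approximate minima of a
sum. In \cite{TZ2} they are Theorem~2.1, Lemmas~2.2 and~3.2, and
Propositions~3.1, 4.1 and~4.2.

Our proof keeps only the convergence of the infima and one category argument.
The point is to define the open dense sets by strict inequalities between the
optimal values
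$$
  v_n(g):=\inf_X\,(f_n+g).
$$
Such an inequality survives a small change of $g$, so openness is immediate. It
also survives the passage from $n=\infty$ to large finite $n$. Hence the
estimate which shows that minimizing sequences are Cauchy shows the same for the
sequence $(x_n)$. No separate stability argument is needed, nor a sum rule, nor
the transfer of \eqref{eq:cond-2} to $f_n+g$. The proof also reveals a necessary
and sufficient condition for the conclusion of Theorem~\ref{thm:main}, see
Remark~\ref{rem:iff}.

Section~\ref{sec:lem} contains what we need about the optimal values. The open
dense sets are introduced in Section~\ref{sec:method}, and
Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. The only result
used without proof is the Baire Category Theorem.

\section{Lemmata}\label{sec:lem}

From now on the functions $f_n$, $n\in\Nb$, are proper and bounded below. Thus
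$v_n(g)$ is a real number for every bounded $g:X\to\R$.

\begin{lem}\label{lem:basic}
For $n\in\Nb$ and bounded $g,h,b:X\to\R$,
\begin{equation}\label{eq:lip}
  |v_n(g)-v_n(h)|\le\sup_X|g-h|,
\end{equation}
\begin{equation}\label{eq:key}
  b(z)\le(f_n+g)(z)-v_n(g-b),\quad\forall z\in X.
\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:lip}, take infima in $f_n+g\le f_n+h+\sup|g-h|$ and use symmetry.
Inequality \eqref{eq:key} is $v_n(g-b)\le(f_n+g-b)(z)$ rearranged.
\end{proof}

The hypotheses \eqref{eq:cond-1} and \eqref{eq:cond-2} enter only through the
next lemma. Its statement is implicit in \cite[Lemmas 2.2 and 2.5]{TZ1}; we
prove it directly.

\begin{lem}\label{lem:values}
If \eqref{eq:cond-1} and \eqref{eq:cond-2} hold, then $v_n(g)\to v_\infty(g)$
for every bounded and uniformly continuous $g:X\to\R$.
\end{lem}

\begin{proof}
By \eqref{eq:cond-1}, $v_n(g)\le(f_n+g)(x)\to(f_\infty+g)(x)$ for each $x\in X$,
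so $\limsup v_n(g)\le v_\infty(g)$.

Fix $\eps>0$ and put $\omega(\eps):=\sup\{|g(x)-g(y)|:\ d(x,y)\le\eps\}$. If
$d(x,y)\le\eps$, then $f_\infty(y)+g(x)\ge v_\infty(g)-\omega(\eps)$. Taking the
infimum over such $y$ and using \eqref{eq:cond-2}, we get for all large $n$
$$
  f_n(x)+g(x)\ge(f_\infty)_\eps(x)+g(x)-\eps
  \ge v_\infty(g)-\omega(\eps)-\eps,\quad\forall x\in X.
$$
Since $\omega(\eps)\to0$ as $\eps\to0$, this gives
$\liminf v_n(g)\ge v_\infty(g)$.
\end{proof}

\section{Perturbation method}\label{sec:method}

Applying the Baire Category Theorem in a space of perturbations, with density
obtained by adding a bump at an approximate minimum, is the scheme
of~\cite{DGZ}. We change only the sets to which it is applied. Up to signs,
$v_n$ is a generalized Fenchel conjugate of $f_n$, and \eqref{eq:key} is the
Fenchel--Young inequality. That strong minima can be detected from the conjugate
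is known from the work of E.~Asplund and R.~T.~Rockafellar~\cite{AR} and, for
nonlinear perturbations, of M.~Bachir~\cite{Bachir}. The asymptotically
minimizing sequences in Section~\ref{sec:proof} are those of
T.~Zolezzi~\cite{Zolezzi}. Obtaining existence and stability from a single
category argument is in the spirit of A.~D.~Ioffe and
A.~J.~Zaslavski~\cite{IZ}, see also the survey~\cite{IL}.

We work with exactly the class of perturbations of \cite[Definition~3.1]{TZ1}.

\begin{dfn}\label{def:pert}
A \emph{perturbation space} on $X$ is a Banach space $(\cP,\|\cdot\|_{\cP})$ of
bounded and uniformly continuous real functions on $X$ with two properties:
\begin{itemize}
\item[(i)] there is $c>0$ such that $\sup_X|g|\le c\|g\|_{\cP}$ for all
$g\in\cP$;
\item[(ii)] to every $\eps>0$ corresponds a $\delta>0$ such that each $x\in X$
admits a function $b\in\cP$ with
\begin{equation}\label{eq:bump}
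  \|b\|_{\cP}\le\eps,\qquad x\in\Omega_b(\delta),\qquad
  \diam\Omega_b(3\delta)\le\eps .
\end{equation}
\end{itemize}
\end{dfn}

For $m\in\Nb$ and $k\in\N$ let $U_{m,k}$ be the set of those $g\in\cP$ for which
there are $b\in\cP$ and $t>0$ with
\begin{equation}\label{eq:U}
  \diam\Omega_b(t)\le\frac1k\qquad\text{and}\qquad
  v_m(g)-v_m(g-b)<\inf b+t .
\end{equation}

\begin{prop}\label{prop:dense}
Each $U_{m,k}$ is open and dense in $\cP$.
\end{prop}

\begin{proof}
By \eqref{eq:lip} and (i), $v_m$ is continuous on $\cP$, so $U_{m,k}$ is open.

Let $h\in\cP$ and $\eps\in(0,1/k)$. Take $\delta$ from (ii), then a point
$x\in\Omega_{f_m+h}(\delta)$, and then $b$ as in \eqref{eq:bump}. We have
$$
  v_m(h+b)\le(f_m+h)(x)+b(x)\le v_m(h)+\inf b+2\delta .
$$
So $g:=h+b$ satisfies \eqref{eq:U} with $t=3\delta$, and
$\|g-h\|_{\cP}\le\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

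By Proposition~\ref{prop:dense} and the Baire Category Theorem,
$$
  U:=\bigcap_{m\in\Nb,\ k\in\N}U_{m,k}
$$
is a dense $G_\delta$ set in $\cP$. Fix $g\in U$. Call a sequence
$(z_j)_{j\in\N}$ in $X$ \emph{asymptotically minimizing at} $m\in\Nb$ if
$$
  (f_{n_j}+g)(z_j)\to v_m(g)\quad\text{for some sequence }n_j\to m
  \text{ in }\Nb .
$$

\emph{Every such sequence is Cauchy.} Indeed, given $k$, take $b$ and $t$ as in
\eqref{eq:U}. We have $v_{n_j}(g-b)\to v_m(g-b)$: for $m=\infty$ by
Lemma~\ref{lem:values}, and for finite $m$ because $n_j=m$ eventually. So
\eqref{eq:key} gives
$$
  b(z_j)\le(f_{n_j}+g)(z_j)-v_{n_j}(g-b)\ \longrightarrow\
  v_m(g)-v_m(g-b)<\inf b+t .
$$
Hence $z_j$ eventually lies in $\Omega_b(t)$, a set of diameter at most $1/k$.

As $X$ is complete, the asymptotically minimizing sequences at $m$ converge.
They have a common limit $x_m$, because interlacing two of them gives a third.
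Among them are all the minimizing sequences of $f_m+g$ (take $n_j=m$). Since
$f_m+g$ is lower semicontinuous, it has a strong minimum at $x_m$.

Finally, $(f_n+g)(x_n)=v_n(g)\to v_\infty(g)$ by Lemma~\ref{lem:values}. Thus
$(x_n)_{n\in\N}$ is itself asymptotically minimizing at $\infty$, and so
$x_n\to x_\infty$. By the continuity of $g$,
$$
  f_n(x_n)=v_n(g)-g(x_n)\to v_\infty(g)-g(x_\infty)=f_\infty(x_\infty),
$$
which proves \eqref{eq:concl}. \qed

\begin{rem}\label{rem:iff}
Drop \eqref{eq:cond-1} and \eqref{eq:cond-2}, and keep the other assumptions of
Theorem~\ref{thm:main}. Then its conclusion holds \emph{if and only if}
\begin{equation}\label{eq:iff}
  v_n(g)\to v_\infty(g),\quad\forall g\in\cP .
\end{equation}
Indeed, the proof above used \eqref{eq:cond-1} and \eqref{eq:cond-2} only to
obtain \eqref{eq:iff}. Conversely, \eqref{eq:concl} gives
$v_n(g)=f_n(x_n)+g(x_n)\to v_\infty(g)$ for $g$ in the dense set $U$. This
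extends to all of $\cP$, because every $v_n$ is $c$-Lipschitz by \eqref{eq:lip}
and~(i).
\end{rem}

\end{document}
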